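\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}[theorem]{Assumption}

\newcommand{\re}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\st}{\mathit{s.t.}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\vol}{vol}
\numberwithin{equation}{section}

\begin{document}

\title[Simplicial covers and KKT branches]{An upper bound theorem for simplicial covers and the number of KKT branches in polyhedral semi-infinite programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Disjunctive KKT methods for generalized semi-infinite programs with polyhedral parameter sets solve one branch problem for each basis of the constraint matrix. We ask how many branches are needed. This is a question about covering polytopes by simplices. We prove that every $d$-polytope with $d+k$ facets is covered by at most $C^dk^{\lfloor d/2\rfloor}$ simplices spanned by its vertices, where $C$ is an absolute constant. Up to the value of $C$, the bound is optimal for $k\le d$. It is optimal for all $k$ if the cover must remain valid when the facets move. As a consequence, eliminating $t$ auxiliary variables from a bounded parameter set in $\re^p$ multiplies the number of branches by at most $C^p(t+1)^{(p-1)/2}$, however the right-hand side depends on the decision. For $t<p$, this is optimal in the worst case up to the value of $C$, even among all polynomial Lagrange multiplier expressions.
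\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Consider the generalized semi-infinite program (GSIP)
\begin{equation}\label{eq:gsip}
\left\{\begin{array}{cl}
\min\limits_{x\in X} & f(x)\\
\st & g(x,u)\ge 0\quad \forall u\in U(x)\coloneqq\{u\in\re^p\,\vert\, Au\ge b(x)\}.
\end{array}\right.
\end{equation}
Here $X\subseteq\re^n$, the functions $f,g,b$ are polynomial, and $A$ is a constant matrix with rows $a_1^T,\ldots,a_m^T$. We always assume that $Az\ge0$ implies $z=0$. Then every $U(x)$ is bounded and $A$ has rank $p$.

Let $I(x,u)=\{i\,\vert\, a_i^Tu=b_i(x)\}$. The Karush-Kuhn-Tucker (KKT) points of $g(x,\cdot)$ on $U(x)$ form the set
\[
\mc{K}(x)=\big\{u\in U(x)\,\big\vert\, \nabla_ug(x,u)\in\cone\{a_i\,\vert\, i\in I(x,u)\}\big\}.
\]
Let $\mc{P}$ be the set of bases of $A$, that is, of index sets $J$ for which the row submatrix $A_J$ is invertible. Each basis gives a \emph{partial Lagrange multiplier expression} (PLME) $A_J^{-T}\nabla_ug$ and a branch
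\[
\mc{K}_J(x)=\big\{u\in U(x)\,\big\vert\, 0\le A_Ju-b_J(x)\ \perp\ A_J^{-T}\nabla_ug(x,u)\ge0\big\}.
\]
Hu, Nie and Zhong \cite{HNZ} solve \eqref{eq:gsip} through the decomposition $\mc{K}(x)=\bigcup_{J\in\mc{P}}\mc{K}_J(x)$, running an exchange method on every branch. Their approach builds on \cite{HuNie,Nie19,NYZ}. Its cost grows with $|\mc{P}|$, and they single out the reduction of this number as a critical problem \cite[Section~6]{HNZ}.

\subsection{The Number of Branches}
Call a family $\mc{Q}\subseteq\mc{P}$ \emph{complete} if
\begin{equation}\label{eq:complete}
\cone\{a_i\,\vert\, i\in I(x,u)\}=\bigcup_{J\in\mc{Q}}\cone\{a_i\,\vert\, i\in J\cap I(x,u)\}
\end{equation}
for all $x\in X$ and $u\in U(x)$. Then $\mc{K}(x)=\bigcup_{J\in\mc{Q}}\mc{K}_J(x)$ for every $g$, so the other branches can be dropped.

A vertex with exactly $p$ active constraints needs its own basis. Hence nothing can be dropped if $b(x)$ takes all values in $\re^m$. The difficulty lies at degenerate vertices. Budgeted sets, norm balls and other sets defined with auxiliary variables can have exponentially many active constraints at a vertex. There, condition \eqref{eq:complete} asks for a cover of the normal cone by simplicial cones. After taking a cross-section, it asks for a cover of a polytope by simplices spanned by its vertices.

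\subsection{Simplicial Covers of Polytopes}
Let $P$ be a $d$-polytope with $d+k$ facets. The classical way to cover $P$ is a pulling triangulation \cite{DRS}: choose a vertex, triangulate the facets that miss it, and form cones. A vertex misses at most $k$ facets, so this uses at most $k^d$ simplices. For a simple polytope it also uses at most $d!$ simplices per vertex, and McMullen's upper bound theorem \cite{McMullen} limits the number of vertices. Together these give the bound
\begin{equation}\label{eq:classical}
e^{O(d)}\,k^{\lfloor d/2\rfloor}\min\{k,d\}^{d/2}.
\end{equation}

Sharper published estimates concern special polytopes. Avis, Bremner and Seidel \cite{ABS} used products of polytopes as hard instances for triangulation. For the cube, Haiman \cite{Haiman} and Orden and Santos \cite{OS} lowered $d!$ to $O(0.816^d\,d!)$. Lower bounds of order $c^dd^{d/2}$ for the cube follow from Hadamard's inequality and were improved by Smith \cite{Smith} and, for dissections, by Glazyrin \cite{Glazyrin}. Covers were studied by De Loera, Peterson and Su \cite{DPS} and by Bliss and Su \cite{BS}.

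We remove the last factor of \eqref{eq:classical} for every polytope, and we show that what remains is the right order. Call a cover \emph{stable} if the same sets of vertices also cover every polytope with the same vertex-facet incidences.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $k\ge1$.
\begin{enumerate}
\item[(i)] Every $d$-polytope with at most $d+k$ facets is covered by at most
\[
300^d\,k^{\lfloor d/2\rfloor}
\]
simplices spanned by its vertices. If the polytope is simple, the cover can be chosen stable.
\item[(ii)] There is a simple $d$-polytope with at most $d+k$ facets for which every stable cover has at least $11^{-d}k^{\lfloor d/2\rfloor}$ members. If $k\le d$, this holds for every cover by simplices contained in the polytope.
\end{enumerate}
\end{theorem}

The paper makes three contributions.
\begin{itemize}
\item We prove Theorem~\ref{thm:main}. When $k$ is small compared with $d$, the key step is to apply necklace splitting to slack vectors. This nearly halves the dimension at a cost of only $e^{O(\sqrt{dk})}$.

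\item We construct small complete families for \eqref{eq:gsip}. Their size depends on the number of edges at each vertex, and not on the number of active constraints (Theorem~\ref{thm:edges}). If $U(x)$ is described with $t$ auxiliary variables, then $300^{p}(t+1)^{\lfloor (p-1)/2\rfloor}$ branches per basis of that description suffice for all right-hand sides at once (Theorem~\ref{thm:proj}).

\item We show that both bounds are optimal up to a factor $e^{O(p)}$ in the worst case, the first for vertices with at most $2p-2$ edges and the second for $t<p$. The lower bounds hold for polynomial multiplier expressions of any degree (Theorems~\ref{thm:lme} and~\ref{thm:control}).
\end{itemize}

The constants are not optimized, so the gain over \eqref{eq:classical} is asymptotic in $\min\{k,d\}$. The lower bounds on branches concern polynomial multiplier expressions. They do not apply to rational expressions, or to descriptions of $\mc{K}(x)$ that provide no multipliers.

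Section~\ref{sec:pre} collects the tools. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two parts of Theorem~\ref{thm:main}. Section~\ref{sec:branches} turns them into bounds on branches. Section~\ref{sec:app} treats two models motivated by the applications in \cite{HNZ}, and Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:pre}

We write $[m]=\{1,\ldots,m\}$ and $\Delta_d=\{y\in\re^d\,\vert\, y\ge0,\ \sum_iy_i\le1\}$. The letter $e$ is Euler's number. For a set $\sigma$ of $d+1$ points in $\re^d$, let $D(\sigma)$ be the absolute value of the determinant with columns $(1,v)$, $v\in\sigma$. Thus $D(\sigma)=d!\vol(\conv\sigma)$. For a $d$-polytope $Q\subset\re^d$, let $V(Q)$ be the largest volume of a simplex contained in $Q$. If $\mu_v\ge0$ and $\sum_v\mu_v\le1$, then expanding $(\sum_v\mu_v)^{d+1}$ gives
\begin{equation}\label{eq:elem}
\sum_{|\sigma|=d+1}\ \prod_{v\in\sigma}\mu_v\le\frac1{(d+1)!}.
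\end{equation}

\subsection{Polytopes and Covers}\label{ssc:poly}
We refer to \cite{Ziegler} for basic facts on polytopes. A \emph{cover} of a $d$-polytope $P$ is a list of sets, each consisting of at most $d+1$ vertices, whose convex hulls have union $P$. For a given $P$, the full-dimensional hulls already cover it, since their union is closed and dense. A \emph{copy} of $P$ is a polytope whose vertices and facets are labeled by those of $P$, with the same incidences. A cover is stable if it covers every copy. Let $\kappa(d,k)$ be the least number such that every simple $d$-polytope with at most $d+k$ facets has a stable cover of at most that size.

In Sections~\ref{sec:pre} and~\ref{sec:upper} we put $m=d+k$. Let $P\subset\re^d$ be simple with at most $m$ facets. Its \emph{slack map} $s=(s_1,\ldots,s_m)$ has one affine function for each facet, which is zero on that facet and positive in the interior of $P$. Any remaining entries are the constant $1$. Copies of $P$ use the same labels. We need three standard facts.
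\begin{enumerate}
\item[(P1)] For $S\subseteq[m]$, the face $P_S=\{y\in P\,\vert\, s_j(y)=0\ \forall j\notin S\}$ is either empty or a simple polytope of dimension $|S|-k$ with at most $|S|$ facets.
\item[(P2)] The linear map $\hat s:\re^{d+1}\to\re^m$ with $\hat s(1,y)=s(y)$ is injective. Moreover, $\hat s(z)\ge0$ if and only if $z=\theta(1,y)$ with $\theta\ge0$ and $y\in P$. The image of $\hat s$ is the kernel of a matrix $B$ with $k-1$ rows.
\item[(P3)] $P$ has at most $2\binom{m}{\lfloor d/2\rfloor}$ vertices. This is a weak form of the upper bound theorem \cite{McMullen}.
\end{enumerate}

Assign a height $h_v$ to each vertex of a polytope. For generic heights, the lower faces of $\conv\{(v,h_v)\}$ project to a \emph{regular triangulation}. An affinely independent set $\sigma$ of $d+1$ vertices is a cell exactly when the affine function that interpolates the heights on $\sigma$ lies below all other heights. On each face of the polytope, this triangulation restricts to the regular triangulation given by the same heights \cite{DRS}.

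\subsection{Two Topological Facts}

\begin{lemma}\label{lem:onto}
A continuous map $\varphi:P\to P$ that sends every facet of the polytope $P$ into itself is onto.
\end{lemma}
\begin{proof}
On $\partial P$, the straight-line homotopy from $\varphi$ to the identity stays in $\partial P$. So $\varphi$ has degree one at every interior point, and these points lie in its image. The image is closed.
\end{proof}

The second fact is the Hobby--Rice theorem \cite{HR}, which underlies the bisection of necklaces \cite{AW}.

\begin{theorem}[\cite{HR}]\label{thm:HR}
Let $\psi:[0,m]\to\re^k$ be integrable. Then there are points $0=t_0\le t_1\le\cdots\le t_k\le t_{k+1}=m$ such that
\[
\sum_{l=0}^k(-1)^l\int_{t_l}^{t_{l+1}}\psi(t)\,dt=0.
\]
\end{theorem}

\section{A Construction of Simplicial Covers}\label{sec:upper}

We first give a bound that has the right order when $k$ is at least a constant multiple of $d$. We then reduce every other case to this one.

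\subsection{Polytopes with Many Facets}
The following auxiliary estimate uses Gumbel distributed heights. The computation is a discrete analogue of the integral formula of Edelman and Kostlan \cite{EK} for real zeros of random functions.

\begin{lemma}\label{lem:cube}
Give the corners of $[0,1]^d$ independent heights with $\Pr(h_v>t)=\exp(-e^t)$. The resulting regular triangulation has, in expectation, at most $\pi^d\sqrt{d!/(d+1)}$ cells of dimension $d$.
\end{lemma}
\begin{proof}
The heights are almost surely generic. For $\theta\in\re^d$, put
\[
Z(\theta)=\sum_{v\in\{0,1\}^d}e^{\theta^Tv},\qquad \mu_\theta(v)=e^{\theta^Tv}/Z(\theta).
\]
Fix an affinely independent set $\sigma$ of $d+1$ corners. Write its heights as $h_v=t+\theta^Tv$. This change of variables has Jacobian $D(\sigma)$, and each height has density $e^h\exp(-e^h)$. The set $\sigma$ is a cell exactly when $h_v>t+\theta^Tv$ for all $v\notin\sigma$. This has probability
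\[
D(\sigma)\iint \Big(\prod_{v\in\sigma}e^{t+\theta^Tv}\Big)e^{-e^tZ(\theta)}\,dt\,d\theta
=d!\,D(\sigma)\int\prod_{v\in\sigma}\mu_\theta(v)\,d\theta .
\]
The coordinates of $v$ are independent under $\mu_\the$-sampling. Hence the Cauchy--Binet formula gives
\[
\sum_\sigma D(\sigma)^2\prod_{v\in\sigma}\mu_\theta(v)
=\det\sum_v\mu_\theta(v)(1,v)(1,v)^T
=\prod_{i=1}^d\frac{e^{\theta_i}}{(1+e^{\theta_i})^2}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:elem}, the expected number of cells is at most
\[
\frac{d!}{\sqrt{(d+1)!}}\Big(\int_\re\frac{e^{\theta/2}}{1+e^{\theta}}\,d\theta\Big)^d
=\pi^d\sqrt{\frac{d!}{d+1}}.\qedhere
\]
\end{proof}

A general simple polytope has no such product structure. However, its combinatorial type determines a complex of cubes \cite{BP}. We triangulate that complex and map it to the polytope by a Sperner labeling. Such labelings were used to produce covers in \cite{BS,DPS}.

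\begin{proposition}\label{prop:simple}
A simple $d$-polytope with $f_0$ vertices has a stable cover with at most $f_0\,\pi^d\sqrt{d!/(d+1)}$ members.
\end{proposition}
\begin{proof}
For each vertex $v$ of the polytope $P$, let
\[
C_v=\{w\in[0,1]^m\,\vert\, w_j=1\ \mbox{whenever}\ s_j(v)>0\}.
\]
Since $P$ is simple, $C_v$ is a $d$-dimensional face of $[0,1]^m$. Let $\mc{C}=\bigcup_vC_v$.

Give all points of $\{0,1\}^m$ independent heights as in Lemma~\ref{lem:cube}. The regular triangulations of the cubes $C_v$ agree on common faces, so they triangulate $\mc{C}$. By linearity of expectation, we can fix generic heights for which there are at most $f_0\,\pi^d\sqrt{d!/(d+1)}$ cells of dimension $d$.

For each $w\in\mc{C}\cap\{0,1\}^m$, choose a vertex $\nu(w)$ of $P$ with $w\in C_{\nu(w)}$. Let $\mc{L}$ be the list of the sets $\nu(\sigma)$, where $\sigma$ runs over the $d$-dimensional cells.

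Let $P'$ be any copy of $P$, with slack map $s'$. Regard $\nu$ as taking values in the vertices of $P'$, and extend it affinely over each cell. This gives a continuous map $\nu:\mc{C}\to P'$. Its image is the union of the convex hulls listed in $\mc{L}$, so we must show that it is onto.

Let $\eta$ be the smallest positive slack at any vertex of $P'$. Define
\[
\omega_j(y)=\min\{1,\ (d+1)s_j'(y)/\eta\},\qquad j\in[m].
\]
By Carath\'eodory's theorem, each $y\in P'$ is a convex combination of vertices in which some vertex $v$ has weight at least $1/(d+1)$. Then $\omega(y)\in C_v$. So $\omega$ maps $P'$ continuously into $\mc{C}$.

Suppose $y$ lies on facet $j$. Then $\omega_j(y)=0$, so every corner $w$ of the smallest cell containing $\omega(y)$ has $w_j=0$. Each corresponding vertex $\nu(w)$ lies on facet $j$, and therefore so does $\nu(\omega(y))$. By Lemma~\ref{lem:onto}, $\nu\circ\omega$ is onto. Hence $\nu$ is onto.
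\end{proof}

We record two consequences. Let $r=\lfloor d/2\rfloor$. If $k\ge d$, then (P3) gives $f_0\le2(2k)^r/r!$. Also $d!/(d+1)\le(2r)!\le4^r(r!)^2$. Therefore
\begin{equation}\label{eq:many}
\kappa(d,k)\le2\pi^d(4k)^{\lfloor d/2\rfloor}\qquad\mbox{if }k\ge d.
\end{equation}
If $k\le d<50k$, then $f_0\le2^{d+k}\le4^d$ and $d!\le(50k)^d$. Since $4\pi\sqrt{50}<89$,
\begin{equation}\label{eq:middle}
\kappa(d,k)\le(89\sqrt k)^d\qquad\mbox{if }k\le d<50k.
\end{equation}

\subsection{Polytopes with Few Facets}
When $k$ is much smaller than $d$, the factor $\sqrt{d!}$ in Proposition~\ref{prop:simple} is too large. We show that every point then lies on a segment between two faces of about half the dimension, and that few pairs of faces are needed.

\begin{lemma}\label{lem:split}
Let $m=d+k$. There is a family $\mc{S}$ of at most $\binom{m+k-1}{k}$ pairs $(S_+,S_-)$ of subsets of $[m]$, depending only on $d$ and $k$, with the following properties.
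\begin{enumerate}
\item[(i)] Each pair satisfies $|S_\pm|\ge m/2$ and $|S_+|+|S_-|\le m+k$.
\item[(ii)] Every simple $d$-polytope $P$ with at most $m$ facets satisfies
\[
P=\bigcup_{(S_+,S_-)\in\mc{S}}\conv\big(P_{S_+}\cup P_{S_-}\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Given integers $1=j_0\le j_1\le\cdots\le j_k\le j_{k+1}=m$, put
\[
S_+=\bigcup_{l\ \mathrm{even}}\{j_l,\ldots,j_{l+1}\},\qquad
S_-=\bigcup_{l\ \mathrm{odd}}\{j_l,\ldots,j_{l+1}\},
\]
where $0\le l\le k$. Then $S_+\cap S_-\subseteq\{j_1,\ldots,j_k\}$, so $|S_+|+|S_-|\le m+k$. There are $\binom{m+k-1}{k}$ such sequences. Let $\mc{S}$ consist of the resulting pairs that satisfy $|S_\pm|\ge m/2$. Then (i) holds.

Fix $y\in P$. Let $B_1,\ldots,B_m$ be the columns of the matrix in (P2). Apply Theorem~\ref{thm:HR} to the function
\[
\psi(t)=\big(1,\ s_j(y)B_j\big)\in\re^k\qquad\mbox{for } j-1<t<j.
\]
Let $\alpha_j$ be the measure of the part of $[j-1,j]$ that lies in the intervals $[t_l,t_{l+1}]$ with $l$ even. Put $s^+_j=\alpha_js_j(y)$ and $s_j^-=(1-\alpha_j)s_j(y)$. The theorem gives
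\[
\sum_j\alpha_j=\sum_j(1-\alpha_j)=m/2,\qquad Bs^+=Bs^-.
\]
Since $B(s^++s^-)=Bs(y)=0$, both $s^+$ and $s^-$ lie in the kernel of $B$. By (P2), $s^\pm=\theta_\pm s(y^\pm)$ for some $\theta_\pm\ge0$ and $y^\pm\in P$. The injectivity of $\hat s$ yields
\[
(1,y)=\theta_+(1,y^+)+\theta_-(1,y^-).
\]

Form $S_\pm$ from the integers $j_l=\max\{1,\lceil t_l\rceil\}$. If $\alpha_j>0$, then $t_l<j$ and $t_{l+1}>j-1$ for some even $l$, so $j\in S_+$. Likewise, $\alpha_j<1$ implies $j\in S_-$. Hence $|S_\pm|\ge m/2$, and the pair belongs to $\mc{S}$. Moreover, $y^\pm\in P_{S_\pm}$ whenever $\theta_\pm>0$. This proves (ii).
\end{proof}

By (P1), the dimensions of the two faces add up to at most $d$. For this reason the exponent of $k$ does not grow when we iterate the splitting.

\begin{proposition}\label{prop:few}
If $d\ge16k$, then
\[
\kappa(d,k)\le(89\sqrt k)^d\exp\big(d-4\sqrt{dk}\big).
\]
\end{proposition}
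\begin{proof}
We fix $k$ and use induction on $d$. If $16k\le d<50k$, the claim follows from \eqref{eq:middle}, because $d\ge4\sqrt{dk}$.

Let $d\ge50k$, and let $P$ be simple with at most $d+k$ facets. For a pair in $\mc{S}$, put $d_\pm=|S_\pm|-k$. By Lemma~\ref{lem:split}(i),
\[
d_++d_-\le d,\qquad d_\pm\ge(d-k)/2\ge0.49\,d.
\]
Hence $16k\le d_\pm<d$ and $\sqrt{d_+}+\sqrt{d_-}\ge1.4\sqrt d$.

By (P1), a nonempty face $P_{S_\pm}$ has a stable cover $\mc{L}_\pm$ with at most $\kappa(d_\pm,k)$ members. For an empty face, put $\mc{L}_\pm=\{\emptyset\}$. A union $\sigma_+\cup\sigma_-$ with $\sigma_\pm\in\mc{L}_\pm$ has at most $d+2$ vertices. If it has exactly $d+2$, replace it by its $d+2$ subsets of size $d+1$. By Carath\'eodory's theorem, these subsets cover its convex hull in every copy of $P$.

Collect these sets over all pairs in $\mc{S}$. If $P'$ is a copy of $P$, then $P'_{S}$ is a copy of $P_S$, and Lemma~\ref{lem:split}(ii) applies to $P'$ with the same family $\mc{S}$. So the collection is a stable cover of $P$.

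It remains to count its members. For $\rho\ge50$ we have $1+\log(\rho+2)\le0.8\sqrt\rho$. Using this with $\rho=d$ and with $\rho=d/k$, we get
\[
(d+2)\binom{d+2k-1}{k}\le(d+2)\big(e(d/k+2)\big)^k\le\exp\big(1.6\sqrt{dk}\big).
\]
The induction hypothesis gives
\[
|\mc{L}_+|\,|\mc{L}_-|\le(89\sqrt k)^d\exp\big(d-5.6\sqrt{dk}\big).
\]
The product of the two estimates is the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
First let the polytope be simple. If $k\ge d$, use \eqref{eq:many}. If $k\le d$, then \eqref{eq:middle} and Proposition~\ref{prop:few} give $\kappa(d,k)\le(89e)^dk^{d/2}$. The result follows because $\sqrt k\le\sqrt d\le1.21^d$ and $89\cdot1.21\,e<300$.

Now let $P=\{y\,\vert\, Gy\ge c\}$ be arbitrary, with one inequality per facet. Replace each $c_j$ by $c_j-\epsilon^j$. For small $\epsilon>0$ this gives a simple polytope $P_\epsilon\supseteq P$ with at most $d+k$ facets. It has a cover of the required size. Record each vertex in this cover by its basis of $G$. There are only finitely many possible records, so one of them works along a sequence $\epsilon\to0$. The corresponding basic solutions converge to basic feasible solutions of $Gy\ge c$, which are vertices of $P$. By compactness, the limiting convex hulls cover $P$.
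\end{proof}

\section{Optimality of the Covers}\label{sec:lower}

For $k\le d$, we use the classical comparison of volumes.

\begin{lemma}\label{lem:ratio}
Let $Q\subset\re^d$ be a polytope in the ball of radius $\sqrt k$ about the origin. Suppose $Q$ contains a product of simplices $\Delta_{d_i}$ with $\sum_id_i=d$ and $d_i\le2(d+1)/k$. Then
\[
\vol(Q)/V(Q)\ge(4e)^{-d}k^{d/2}.
\]
\end{lemma}
\begin{proof}
We have $\vol(Q)\ge\prod_i1/d_i!\ge\big(k/(2d+2)\big)^d$. The edges of a simplex in $Q$ have length at most $2\sqrt k$, so Hadamard's inequality gives $V(Q)\le(2\sqrt k)^d/d!$. Finally, $d!\ge((d+1)/e)^d$.
\end{proof}

For $k>d$, we move the facets to many different limits and show that one simplex cannot be useful in all of them.

\begin{proposition}\label{prop:polygons}
Let $k>d\ge2$. There is a simple $d$-polytope $P$ with at most $d+k$ facets and the following property. If a list $\mc{L}$ covers every copy of $P$ with the same facet normals, then $|\mc{L}|\ge(2e)^{-d}k^{\lfloor d/2\rfloor}$.
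\end{proposition}
\begin{proof}
Let $r=\lfloor d/2\rfloor$. Let $q$ be the largest odd integer with $r(q-2)\le k-(d-2r)$. Then $q\ge3$, and maximality gives $rq\ge k$. Let $\Pi$ be a regular $q$-gon and put
\[
P=\Pi^r\times[0,1]^{d-2r}.
\]
This polytope is simple and has at most $d+k$ facets.

For a vertex $v$ of $\Pi$, let $T_v$ be the triangle bounded by the lines of the two edges at $v$ and the line of the edge opposite to $v$. For $\epsilon>0$, the polygon $T_v+\epsilon\Pi$ has the same edge normals as $\Pi$. As $\epsilon\to0$, its vertex labeled $v$ tends to the apex $v$ of $T_v$. Each other vertex tends to one of the two remaining corners. Choose affine coordinates $(\xi,\eta)$ in which $T_v=\Delta_2$ and the apex is $(1,0)$. In the limit, the vertex labeled $v$ has $\xi=1$, and all others have $\xi=0$.

Fix a tuple $\mathbf v=(v_1,\ldots,v_r)$ of vertices of $\Pi$, and take this limit in every factor. Each $\sigma\in\mc{L}$ tends to a possibly degenerate simplex $\sigma_{\mathbf v}\subset[0,1]^d$. These simplices cover $\Delta_2^r\times[0,1]^{d-2r}$. Let $R$ be the part of this product where $\xi_i>1/2$ for all $i\in[r]$. It has volume $8^{-r}$. Summing over all $\mathbf v$, we obtain
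\begin{equation}\label{eq:sumv}
(q/8)^r\le\sum_{\sigma\in\mc{L}}\sum_{\mathbf v}\vol(\sigma_{\mathbf v}\cap R).
\end{equation}

Fix $\sigma\in\mc{L}$, and give its members uniformly random barycentric weights. Let $\mc{E}_{\mathbf v}$ be the event that, for every $i$, the members with $i$th component $v_i$ have total weight greater than $1/2$. Then
\[
\vol(\sigma_{\mathbf v}\cap R)=\Pr(\mc{E}_{\mathbf v})\vol(\sigma_{\mathbf v}).
\]
The events $\mc{E}_{\mathbf v}$ are pairwise disjoint. By Hadamard's inequality, $\vol(\sigma_{\mathbf v})\le d^{d/2}/d!$. So the inner sum in \eqref{eq:sumv} is at most $d^{d/2}/d!\le e^dd^{-r}$. Since $qd\ge2qr\ge2k$,
\[
|\mc{L}|\ge e^{-d}(qd/8)^r\ge e^{-d}(k/4)^r\ge(2e)^{-d}k^r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The case $d=1$ is trivial. For $k>d\ge2$, use Proposition~\ref{prop:polygons}. For $k\le d$, take
\begin{equation}\label{eq:Qdk}
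Q_{d,k}=\Delta_{d_1}\times\cdots\times\Delta_{d_k},\qquad \sum_id_i=d,\quad d_i\in\{\lfloor d/k\rfloor,\lceil d/k\rceil\}.
\end{equation}
This simple polytope has $d+k$ facets and satisfies the hypotheses of Lemma~\ref{lem:ratio}. Any cover by simplices contained in it has at least $\vol(Q_{d,k})/V(Q_{d,k})$ members, and $4e<11$.
\end{proof}

\section{Disjunctive Reformulations with Few Branches}\label{sec:branches}

We return to the GSIP \eqref{eq:gsip}. From now on, $m$ is again the number of rows of $A$.

\subsection{General Polyhedral Parameter Sets}
Let $\mc{I}$ be the finite collection of the sets $I(x,u)$, where $x\in X$ and $u$ is a vertex of $U(x)$. For $I\in\mc{I}$, the tangent cone $T_I=\{z\,\vert\, A_Iz\ge0\}$ is pointed. Its extreme rays correspond to the edges at the vertex. Define
\[
k(I)=(\mbox{number of extreme rays of }T_I)-\dim T_I+1.
\]
Thus $k(I)\ge1$, with equality at a simple vertex.

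\begin{theorem}\label{thm:edges}
The GSIP \eqref{eq:gsip} has a complete family $\mc{Q}$ with
\[
|\mc{Q}|\le300^p\sum_{I\in\mc{I}}k(I)^{\lfloor(p-1)/2\rfloor}.
\]
\end{theorem}
\begin{proof}
Fix $I\in\mc{I}$ and put $\delta=\dim T_I$. The cone $N_I=\cone\{a_i\,\vert\, i\in I\}$ is dual to $T_I$. Its lineality space is $W=T_I^\perp$.

If $\delta\ge1$, the image of $N_I$ in $\re^p/W$ is a pointed cone of dimension $\delta$. Its facets correspond to the extreme rays of $T_I$, and its extreme rays are spanned by images of some of the $a_i$. For $\delta\ge2$, its cross-section is a $(\delta-1)$-polytope with $(\delta-1)+k(I)$ facets. By Theorem~\ref{thm:main}, the image is covered by at most $300^{\delta}k(I)^{\lfloor(p-1)/2\rfloor}$ cones, each spanned by images of rows that form a basis of $\re^p/W$. For $\delta\le1$, one cone suffices.

Since $W$ is a face of $N_I$, the rows $a_i\in W$ with $i\in I$ positively span $W$. A minimal positively spanning subset has at most $2(p-\delta)$ elements \cite{Davis}. By Carath\'eodory's theorem, $W$ is covered by at most $4^{p-\delta}$ cones spanned by bases of $W$ taken from these rows.

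Join each chosen basis of $\re^p/W$ with each chosen basis of $W$. This gives at most $300^pk(I)^{\lfloor(p-1)/2\rfloor}$ bases $J\subseteq I$ whose cones cover $N_I$. Let $\mc{Q}$ be the union of these families over $I\in\mc{I}$.

To verify \eqref{eq:complete}, let $u\in U(x)$ and $w\in\cone\{a_i\,\vert\, i\in I(x,u)\}$. Choose a vertex $\bar u$ of the smallest face of $U(x)$ containing $u$, and put $I=I(x,\bar u)$. Then $w\in N_I$ and $w^Tu=w^T\bar u$. Write $w=A_J^T\lambda$ with $J\in\mc{Q}$, $J\subseteq I$ and $\lambda\ge0$. We have
\[
\sum_{j\in J}\lambda_j\big(a_j^Tu-b_j(x)\big)=w^T(u-\bar u)=0.
\]
So $\lambda$ is supported on $J\cap I(x,u)$.
\end{proof}

\subsection{Parameter Sets with Auxiliary Variables}
Suppose that
\begin{equation}\label{eq:lift}
U(x)=\{u\in\re^p\,\vert\,\exists y\in\re^t:\ Eu+Fy\ge h(x)\},
\end{equation}
where $[E\ \,F]$ has $M$ rows and rank $p+t$. Let $z_1,\ldots,z_m$ generate the extreme rays of the projection cone
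\[
Z=\{z\in\re^M\,\vert\, z\ge0,\ F^Tz=0\}.
\]
By Farkas' lemma, $U(x)$ has the form in \eqref{eq:gsip} with
\begin{equation}\label{eq:rows}
a_i=E^Tz_i,\qquad b_i(x)=h(x)^Tz_i.
\end{equation}

Let $\beta\le\binom{M}{p+t}$ be the number of bases of $[E\ \,F]$. Treating $y$ as a parameter gives $\beta$ branches, each with $t$ extra variables. Eliminating $y$ gives smaller branch problems, but $m$ can be exponential in $t$. The next theorem bounds the number of branches after elimination. It allows the combinatorial type of $U(x)$ to change arbitrarily with $x$.

\begin{theorem}\label{thm:proj}
For the description \eqref{eq:rows}, there is a family $\mc{Q}\subseteq\mc{P}$ that is complete for every $h$ and every $X$, and that satisfies
\[
|\mc{Q}|\le\beta\cdot300^{p}\,(t+1)^{\lfloor(p-1)/2\rfloor}.
\]
\end{theorem}
\begin{proof}
For a basis $H\subseteq[M]$ of $[E\ \,F]$, let $Z_H$ be the face of $Z$ formed by the vectors supported on $H$. The map $E^T$ is injective on the span of $Z_H$. In particular, $\dim Z_H\le p$.

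Let $H'$ be the union of the supports of the vectors in $Z_H$. Some vector of $Z_H$ is positive on all of $H'$, so $\dim Z_H\ge|H'|-t$. If $\dim Z_H=d+1\ge2$, the cross-section of $Z_H$ is therefore a $d$-polytope with at most $|H'|\le d+t+1$ facets. By Theorem~\ref{thm:main}, $Z_H$ is covered by at most $300^p(t+1)^{\lfloor(p-1)/2\rfloor}$ cones, each generated by linearly independent vectors among the $z_i$. If $\dim Z_H\le1$, one cone suffices.

For each such cone, the corresponding rows $a_i$ are linearly independent. Extend their index set to some $J\in\mc{P}$. Let $\mc{Q}$ consist of these bases, over all $H$.

Now let $u\in U(x)$ and $w\in\cone\{a_i\,\vert\, i\in I(x,u)\}$. Then $u$ minimizes the linear function given by $w$ over $U(x)$. By linear programming duality for \eqref{eq:lift}, there is a basic optimal dual solution $z$. It lies in some $Z_H$ and satisfies $E^Tz=w$ and $h(x)^Tz=w^Tu$. Write $z=\sum_{j\in J}\lambda_jz_j$ with $J\in\mc{Q}$ and $\lambda\ge0$. Then $w=A_J^T\lambda$ and
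\[
\sum_{j\in J}\lambda_j\big(a_j^Tu-b_j(x)\big)=w^Tu-h(x)^Tz=0.
\]
So $\lambda$ is supported on $J\cap I(x,u)$, and $\mc{Q}$ is complete.
\end{proof}

For instance, every parameter set with a description \eqref{eq:lift} of size $M=O(p)$ has a complete family of size $e^{O(p)}p^{p/2}$.

\subsection{General Polynomial Multiplier Expressions}
One may hope to do better with expressions that do not come from bases. We call polynomial maps $\tau^1,\ldots,\tau^N:\re^n\times\re^p\to\re^m$ a \emph{multiplier system} if, for every $x\in X$ and $u\in\mc{K}(x)$, some $\tau=\tau^i$ satisfies
\begin{equation}\label{eq:lme}
A^T\tau(x,u)=\nabla_ug(x,u),\qquad 0\le Au-b(x)\ \perp\ \tau(x,u)\ge0.
\end{equation}
The case $N=1$ is a Lagrange multiplier expression as in \cite{HNZ,Nie19}. The PLMEs of a complete family $\mc{Q}$ form a multiplier system with $N=|\mc{Q}|$.

Our lower bounds use the simple instance
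\begin{equation}\label{eq:test}
X=\{x\in\re^p\,\vert\,\|x\|\le1\},\qquad g(x,u)=1+x^Tu,\qquad U(x)=U\ \mbox{constant}.
\end{equation}

\begin{proposition}\label{prop:lme}
Assume \eqref{eq:test}, and let $d=p-1\ge1$. Suppose that the active rows at a vertex $\bar u$ of $U$ are the vectors $\Lambda(1,v)$, where $\Lambda$ is an invertible matrix and $v$ runs over the vertices of a $d$-polytope $Q$. Then every multiplier system satisfies
\[
N\ge\frac{\vol(Q)}{2(2e)^p\,V(Q)}.
\]
\end{proposition}
\begin{proof}
We first linearize at $x=0$. Index the active rows by $v$, and define the linear forms
\[
\ell^i_v(z)=\nabla_x\tau^i_v(0,\bar u)^T\Lambda z,\qquad z\in\re^p.
\]
Let $y\in Q$ and $x=\epsilon\Lambda(1,y)$. For small $\epsilon>0$ we have $x\in X$ and $\bar u\in\mc{K}(x)$. One map $\tau^i$ satisfies \eqref{eq:lme} along a sequence $\epsilon\to0$. Along this sequence,
\[
\tau_v^i(x,\bar u)\ge0,\qquad\sum_v\tau^i_v(x,\bar u)(1,v)=\epsilon(1,y).
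\]
The first coordinate of the equation shows that $\tau_v^i(0,\bar u)=0$ for all $v$. Dividing by $\epsilon$ and taking the limit, we find that $y$ belongs to
\[
R_i=\Big\{y\in Q\,\Big\vert\,\ell_v^i(1,y)\ge0\ \forall v,\quad \sum_v\ell^i_v(1,y)(1,v)=(1,y)\Big\}.
\]
So the sets $R_i$ cover $Q$, and it suffices to show that $\vol(R_i)\le2(2e)^pV(Q)$.

Drop the index $i$ and assume $\vol(R)>0$. Then the identity
\begin{equation}\label{eq:ident}
\sum_v\ell_v(z)(1,v)=z
\end{equation}
holds for all $z\in\re^p$. The pyramid $\hat R=\{\theta(1,y)\,\vert\,0\le\theta\le1,\ y\in R\}$ has volume $\vol(R)/p$. Let $\mu_v\ge0$ be the mean of $\ell_v$ over $\hat R$. The first coordinate of \eqref{eq:ident} gives $\sum_v\mu_v\le1$.

Let $\sigma$ be a set of $p$ vertices, and let $L_\sigma$ be the matrix of the forms $\ell_v$, $v\in\sigma$. If $L_\sigma$ is invertible, then $\mu_v>0$ for $v\in\sigma$. By Markov's inequality, at least half of $\hat R$ lies in the simplex
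\[
\Big\{z\,\Big\vert\,\ell_v(z)\ge0\ (v\in\sigma),\quad\sum_{v\in\sigma}\ell_v(z)/\mu_v\le2p\Big\}.
\]
This simplex has volume $(2p)^p\prod_{v\in\sigma}\mu_v\big/\big(p!\,|\det L_\sigma|\big)$. Hence, for every $\sigma$,
\[
|\det L_\sigma|\vol(R)\le2p\,(2e)^p\prod_{v\in\sigma}\mu_v.
\]
The Cauchy--Binet formula applied to \eqref{eq:ident} gives $1\le\sum_\sigma D(\sigma)|\det L_\sigma|$. Using $D(\sigma)\le d!\,V(Q)$ and \eqref{eq:elem}, we conclude that
\[
\vol(R)\le2p\,(2e)^p\,\frac{d!\,V(Q)}{p!}=2(2e)^pV(Q).\qedhere
\]
\end{proof}

If $Q$ also satisfies the hypotheses of Lemma~\ref{lem:ratio}, then $8e^2<60$ gives
\begin{equation}\label{eq:60}
N\ge60^{-p}k^{(p-1)/2}.
\end{equation}

\begin{theorem}\label{thm:lme}
Let $1\le k\le p-1$. If $U(x)=U$ is a $p$-polytope with $p+k$ vertices, then there is a complete family with at most $2p\cdot300^pk^{(p-1)/2}$ members. For some such $U$, every multiplier system for \eqref{eq:test} has at least $60^{-p}k^{(p-1)/2}$ members.
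\end{theorem}
\begin{proof}
Each of the $p+k\le2p$ vertices has at most $p+k-1$ edges. So $k(I)\le k$ for all $I\in\mc{I}$, and Theorem~\ref{thm:edges} gives the upper bound.

For the lower bound, let $Q=Q_{p-1,k}$ be as in \eqref{eq:Qdk}, and let $c$ be an interior point of $Q$. Put
\[
U=\{u\,\vert\,(1,v)^Tu\ge0\ \mbox{for all vertices $v$ of $Q$},\quad(1,c)^Tu\le1\}.
\]
This is a pyramid with apex $0$. It has one further vertex for each of the $p-1+k$ facets of $Q$. Apply \eqref{eq:60} with $\bar u=0$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Gemstone Cutting with Moving Facets}
In the gemstone model of \cite[Section~7.1]{HNZ}, the set $U(x)$ is a translate of a dilate of a fixed polytope. A more flexible design lets the facets move separately while the faceting pattern is kept. The following assumption describes this and allows edges and facets to collapse.

\begin{ass}\label{ass:type}
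There is $\bar b$ such that $\bar U=\{u\,\vert\, Au\ge\bar b\}$ is nonempty and has exactly $p$ active constraints at each vertex. Let $\mc{V}\subseteq\mc{P}$ be the set of these active sets. For all $J\in\mc{V}$ and $x\in X$, the point $\phi_J(x)=A_J^{-1}b_J(x)$ belongs to $U(x)$.
\end{ass}

A stable cover turns such a GSIP into an ordinary polynomial semi-infinite program, with at most $p$ free parameters in each constraint.

\begin{theorem}\label{thm:sip}
Under Assumption~\ref{ass:type}, there is a list $\mc{L}$ of at most $300^p(m-p)^{\lfloor p/2\rfloor}$ subsets of $\mc{V}$, each of size at most $p+1$, with the following property. For every $x\in X$, the robust constraint in \eqref{eq:gsip} holds if and only if
\[
g\Big(x,\sum_{J\in\sigma}\zeta_J\phi_J(x)\Big)\ge0
\]
for all $\sigma\in\mc{L}$ and all $\zeta\ge0$ with $\sum_{J\in\sigma}\zeta_J=1$.
\end{theorem}
\begin{proof}
Let $\mc{L}$ be the stable cover of the simple polytope $\bar U$ given by Theorem~\ref{thm:main}. Fix $x\in X$. For $\epsilon>0$, put $U_\epsilon=\{u\,\vert\, Au\ge b(x)+\epsilon\bar b\}$.

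For each $J\in\mc{V}$, the point $\phi_J(x)+\epsilon A_J^{-1}\bar b_J$ is a vertex of $U_\epsilon$ with active set exactly $J$. Its $p$ neighbors are given by the $p$ neighboring bases in $\mc{V}$. The graph of a polytope is connected, so $U_\epsilon$ has no other vertices. Hence $U_\epsilon$ is a copy of $\bar U$, and $\mc{L}$ covers it. Since $U_\epsilon\supseteq U(x)+\epsilon\bar U$, letting $\epsilon\to0$ gives
\[
U(x)=\bigcup_{\sigma\in\mc{L}}\conv\{\phi_J(x)\,\vert\, J\in\sigma\}.\qedhere
\]
\end{proof}

\subsection{Robust Control with a Disturbance Budget}
The control model of \cite[Section~7.2]{HNZ} bounds the disturbance separately at each time step. Suppose instead that the disturbances over $T$ steps share a budget $\Gamma(x)$, which may depend on the controls:
\begin{equation}\label{eq:budget}
U(x)=\Big\{u=(\mathbf u_1,\ldots,\mathbf u_T)\,\Big\vert\,\sum_{i=1}^T\|\mathbf u_i\|_\infty\le\Gamma(x)\Big\}.
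\end{equation}
Here $p\ge2$, $1\le T\le p$, and $\mathbf u_i\in\re^{p_i}$ with $p_i\in\{\lfloor p/T\rfloor,\lceil p/T\rceil\}$ and $\sum_ip_i=p$. We describe $U(x)$ by the inequalities $a^Tu\ge-\Gamma(x)$, where each of the $T$ blocks of $a$ is a coordinate vector or its negative.

There are $m\ge2^T$ rows, and at least a fraction $1/(2p)$ of them lie outside any given linear hyperplane. Choosing independent rows one at a time shows that
\[
|\mc{P}|\ge\big(2^{T}/(2p^2)\big)^p.
\]
The number of branches that are actually needed is $T^{p/2}$, up to a factor $e^{O(p)}$.

\begin{theorem}\label{thm:control}
For \eqref{eq:budget}, there is a family with at most $1200^p\,T^{(p-1)/2}$ members that is complete for every $\Gamma$ and every $X$. For $\Gamma=1$, every multiplier system for \eqref{eq:test} has at least $60^{-p}\,T^{(p-1)/2}$ members.
\end{theorem}
\begin{proof}
Write $U(x)$ in the form \eqref{eq:lift}, using the inequalities $-y_i\le\mathbf u_{i,j}\le y_i$ with $y_T=\Gamma(x)-y_1-\cdots-y_{T-1}$. Then $M=2p$ and $t=T-1$. The cone $Z$ consists of the nonnegative vectors whose $T$ block sums are equal. Its extreme rays select one inequality from each block, so \eqref{eq:rows} gives the rows described above. Since $\beta\le4^p$, Theorem~\ref{thm:proj} gives the upper bound.

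For the lower bound, take the vertex $\bar u$ whose first block is $(-1,\ldots,-1)$ and whose other blocks are zero. A row is active at $\bar u$ exactly when the nonzero entry of its first block is $+1$. Replace the first coordinate of each row by the sum of its first block. This invertible linear map sends the active rows to the vectors $(1,v)$, where $v$ runs over the vertices of
\[
Q=\Delta_{p_1-1}\times\prod_{i=2}^T\{y\in\re^{p_i}\,\vert\,\|y\|_1\le1\}.
\]
This polytope satisfies the hypotheses of Lemma~\ref{lem:ratio} with $d=p-1$ and $k=T$. Now apply \eqref{eq:60}.
\end{proof}

In particular, the factor in Theorem~\ref{thm:proj} is optimal up to $e^{O(p)}$ for every $t<p$.

\section{Conclusions}\label{sec:con}

Up to a factor exponential in $d$, the worst-case size of a stable cover of a simple $d$-polytope with at most $d+k$ facets is $k^{\lfloor d/2\rfloor}$. The same upper bound holds for ordinary covers of all polytopes, and it is optimal for them when $k\le d$. In that range it determines, up to a factor $e^{O(p)}$, how many branches a degenerate vertex or an elimination of auxiliary variables can force. It also shows that well-chosen PLMEs are as economical in the worst case as arbitrary polynomial multiplier expressions, up to the same factor.

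Three questions remain open. We do not know the right order for ordinary covers when $k$ is much larger than $d$, since Proposition~\ref{prop:polygons} uses moving facets. Our simplices may overlap, and we do not know whether every polytope has a triangulation that obeys the same bound. Finally, using these covers in computations would require much smaller constants.

\end{document}
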